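# Membership in a Sample Cell Is Equivalent to PosSLP in Degree One and coNEXP-Hard in Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample-cell projection of Li and Xia builds one sign-invariant cell around a given point. It was presented as a singly exponential way to explain conflicts in nonlinear real arithmetic. We ask how hard it is to tell whether a second point lies in this cell, when the number of variables is part of the input and their order is prescribed. For linear polynomials the problem is polynomial-time Turing equivalent to PosSLP. For quadratic polynomials it is coNEXP-hard, so no implementation solves it in singly exponential time unless EXP = NEXP. This hardness survives any discarding of projection polynomials or roots that still yields a sign-invariant cylindrical cell. Unconditionally, quadratic inputs of size polynomial in $m$ can produce $2^{2^m-1}$ irreducible projection factors, or a cell endpoint of algebraic degree $2^{2^m}$.

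## 1 Introduction

Cylindrical algebraic decomposition (CAD) [7] can need doubly exponentially many cells [3,8]. The solver of Jovanović and de Moura [10] uses only one cell per conflict, namely the cell around the current assignment. Brown [2] and Brown and Košta [4] showed how to build such a cell directly.

Li and Xia [11] proposed the *sample-cell projection*, which takes resultants only with the one or two polynomials whose roots are nearest to the sample. From a count of projection polynomials they concluded that a cell is computed in singly exponential time. Later work discards further projection polynomials [12,13], or adds simple ones at the price of a smaller cell [16].

The count in [11] ignores the growth of degrees. That alone does not show that the cell is hard to compute. Large polynomials might be stored as circuits, and their roots might be spurious. We therefore ask a question that does not depend on any representation:

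*Given polynomials $F$ and rational points $a,b$, how hard is it to decide whether $b$ lies in the sample cell of $F$ at $a$?*

In other words, does the explanation learnt at $a$ apply at $b$? To our knowledge this problem has not been studied. For a prescribed variable order we prove the following.

- In degree one it is polynomial-time Turing equivalent to PosSLP (Theorem 2).
- In degree two it is coNEXP-hard, and no correct pruning of the projection helps (Theorem 4). In contrast, the satisfiability problem that the cell serves is in PSPACE [5].
- In degree two, both the number of irreducible projection factors and the degree of the cell's boundary can be doubly exponential in a power of the input size (Theorem 5). So the count in [11] fails too.

The reason is that projection can compose polynomials. A variable with a lower and an upper bound makes the operator evaluate one function at two arguments, and we feed the first value into the second argument.

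Using one object twice to double a computation is the idea behind the lower bounds of Davenport and Heintz [8] and Brown and Davenport [3]. Those bounds concern alternating quantifiers or whole decompositions. Our last reduction is an analogue, for circuits with composition, of the NP-hardness of detecting roots of succinctly given univariate polynomials, due to Plaisted [15] and Perrucci and Sabia [14]. The linear upper bound is essentially the known way to find the prism around a point in a vertical decomposition [6,9].

Section 2 fixes notation and Section 3 gives the composition mechanism. Sections 4 and 5 apply it in degrees one and two. Section 6 derives the lower bounds, and Section 7 concludes.

## 2 Notation

Polynomials have rational coefficients. We write $\|f\|$ for the sum of the absolute values of the coefficients of $f$. The set of nonconstant irreducible factors of members of $F$, up to constant multiples, is $\mathtt{factor}(F)$.

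**Definition 1 ([11]).** Let $F\subset\mathbb Q[x_1,\dots,x_n]$ be finite and let $a\in\mathbb R^n$. Put $F_n=\mathtt{factor}(F)$. At level $i=n,\dots,1$, consider the real roots of the nonzero polynomials $f(a_1,\dots,a_{i-1},x_i)$ with $f\in F_i$.

- If $a_i$ is such a root, select it. The level is then a *section*.
- Otherwise select the nearest root below $a_i$ and the nearest root above it, where they exist. Their root functions are the *floor* and the *ceiling*, together called the *bounds*.

For each selected root, one member of $F_i$ having that root is a *sample polynomial*. The set $F_{i-1}$ consists of the irreducible factors of:

- the members of $F_i$ free of $x_i$;
- the coefficients of every other member, from the leading one down to the first that does not vanish at $a$;
- its discriminant, and its resultants with the sample polynomials other than itself.

The *sample cell* $C(F,a)$ is the set of points that lie, at every level, on the selected section or strictly between the bounds.

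In [11] the recursion is preceded by one McCallum projection with respect to an unassigned variable. If $F$ does not contain that variable, this step changes nothing. If $F$ is linear, it produces polynomially many linear polynomials.

Taking a resultant with $x_i-g$, where $g$ is free of $x_i$, amounts to substituting $g$ for $x_i$. The roots in $y$ of $\mathtt{disc}(g(u)-y,u)$ are the complex critical values of the univariate polynomial $g$.

In our instances the bounds at levels $i\ge2$ are given by explicit formulas. A *corner function* at level $i$ is obtained from some $f\in F$ by substituting a bound for each of $x_n,\dots,x_{i+1}$ in turn. We call level $i$ *regular* if it is not a section, has at least one bound, and each bound has these two properties with $x_1,\dots,x_{i-1}$ fixed at the sample:

- it is a root of only one member of $F_i$;
- some corner function changes sign as $x_i$ crosses it.

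The problem $\mathrm{Cell}_d$ is to decide whether $b\in C(F,a)$, given $F$ of total degree at most $d$ and $a,b\in\mathbb Q^n$ in binary. In our hard instances the cell is open and the sample polynomials are unique, so tie-breaking plays no role.

PosSLP asks whether a straight-line program over $\{1,+,-,\times\}$ computes a positive integer. A language lies in $\mathrm P^{\mathrm{PosSLP}}$ if it can be decided in polynomial time with unit-cost exact arithmetic and comparisons, without irrational constants [1].

## 3 Composition by Sample-Cell Projection

**Definition 2.** A *schedule* of length $m\ge1$ consists of intervals $I_0,\dots,I_m$, finite lists $\Phi_0,\dots,\Phi_m$ of univariate polynomials with $\Phi_m=\{H\}$, and, for each $k<m$, a rational number $c_k$ and a member $\chi_k$ of $\Phi_k$. Put $\alpha_k(s)=s-c_k$ and $\beta_k=\chi_k\circ\alpha_k$. We require:

- **(S1)** For $s\in I_{k+1}$ we have $\alpha_k(s)<\beta_k(s)$, and both numbers lie in $I_k$.
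- **(S2)** Each member of $\Phi_{k+1}$ is given as a linear combination of $1$, $s$, and the polynomials $\varphi\circ\alpha_k$ and $\varphi\circ\beta_k$ with $\varphi\in\Phi_k$.

We turn a schedule into a polynomial system, using parameters $M_k>1$ and $K_k>0$.

**Variables.** Round $k<m$ has the variables $u_k$, $q_k$ and $p_{k,\varphi,\sigma}$, for $\varphi\in\pm\Phi_k$ and $\sigma=\pm1$. They are eliminated in this order, round $0$ first. The last variable is $x_1=u_m$. Within a round we drop the index $k$ and write $s=u_{k+1}$, $\alpha=\alpha_k(s)$ and $\beta=\beta_k(s)$.

**Polynomials.** The *targets* of round $k<m$ are
$$\varphi(u)+\sigma Mu-p_{\varphi,\sigma}\qquad\text{and}\qquad \chi(u)+M(u-\alpha)-q.$$
The target of round $m$ is $H(u_m)$. The first summand of a target is its *head*. Put
$$h_{\varphi,+}=\varphi(\alpha)+M\alpha,\qquad h_{\varphi,-}=\varphi(\beta)-M\beta,$$
and write $h_p=h_{\varphi,\sigma}$ for $p=p_{\varphi,\sigma}$. Since $\chi(\alpha)=\beta$, we have
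$$\varphi(\alpha)=M\alpha-h_{-\varphi,+},\qquad \varphi(\beta)=M^2\alpha-h_{-\varphi,-}-Mh_{\chi,+}.\tag{1}$$
Absorbing signs into $\varphi$, (S2) and (1) express each $\theta\in\pm\Phi_{k+1}$ as
$$\theta(s)=\ell_\theta(s)-\sum_p\lambda_{\theta,p}h_p,\qquad \deg\ell_\theta\le1,\quad\lambda_{\theta,p}\ge0.$$
Let $\hat\theta=\ell_\theta(s)-\sum_p\lambda_{\theta,p}\,p$. The system $G$ consists of:

- the targets of round $0$;
- the targets of all later rounds, with each head $\theta$ replaced by $\hat\theta$;
- the polynomials $u-\alpha$, $q-u$ and $p+2K$ of every round $k<m$.

Only the targets of round $0$ can be nonlinear.

**Sample.** Every $p$ of round $k$ gets the value $-K_k$. The values $u_k^*,q_k^*$ of the other variables must satisfy $u_m^*\in I_m$, $H(u_m^*)>0$ and
$$\alpha_k(u_{k+1}^*)<u_k^*<q_k^*<\beta_k(u_{k+1}^*).$$
By (S1), $u_k^*\in I_k$ for all $k$.

**Conditions.** For a head $\theta$ of round $0$ put $\Psi_\theta=\{\theta\}$. For a head of round $k+1$, let $\Psi_\theta$ contain all polynomials obtained from $\hat\theta$ by replacing each $p$ with either $h_p$ or $-2K_k$. For every $k<m$, every head $\theta$ of round $k$ and every $\psi\in\Psi_\theta$, we require:

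- **(C1)** $|\psi'(u)|<M-1$ on $I_k$.
- **(C2)** $|\psi(u)|+M|u|<K$ on $I_k$.
- **(C3)** For $\mu\in\{M,-M,M-1\}$, every complex critical value of $\psi(u)+\mu u$ has modulus greater than $2K$.

A univariate polynomial in $u_k$ or $q_k$ is *harmless* if it has no zero in $I_k$. A univariate polynomial in a variable $p$ of round $k$ is *harmless* if it has no zero in $[-2K_k,2K_k]$.

**Theorem 1.** *Assume (C1)–(C3), and let $F$ consist of $G$ and any finitely many harmless polynomials. Then:*

1. *All members of $G$ are positive at the sample.*
2. *All levels $i\ge2$ are regular, with bounds $\alpha<u<q$, $\ \alpha<q<\beta$ and $-2K<p<h_p$ in each round.*
3. *$H$ is a corner function. The set $F_1$ consists of the irreducible factors of $H$ and of polynomials with no zero in $\{t\in I_m:H(t)\ge0\}$.*

*Proof.* Let $s\in I_{k+1}$ and $v\in[\alpha,\beta]$. By (C2),
$$|\psi(v)+\sigma Mv|<K.\tag{2}$$
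By (C1), $\psi(v)+(M-1)v$ is increasing on $I_k$. So if $\psi\ge\chi$ on $I_k$, then
$$\psi(v)+M(v-\alpha)\ \ge\ \beta+(v-\alpha).\tag{3}$$
Hence every target is positive at the sample. Moreover $-K<h_p$, and $\hat\theta\ge\theta$ whenever $p\le h_p$ for all $p$. This proves part 1. Since $-2K<h_p$, every $\psi\in\Psi_\theta\setminus\{\theta\}$ satisfies $\psi>\theta$ on the interval of its round.

We claim that, just before $u_k$ is eliminated, the current set consists of the factors of:

- the members of $F$ that contain no variable of an earlier round;
- harmless polynomials in $u_k$;
- the targets of round $k$, with the head $\theta$ replaced by each $\psi\in\Psi_\theta$.

This holds for $k=0$. We follow one round. All leading coefficients met below are constant. Apart from those written $\Gamma(q+M\alpha)$, each polynomial in several variables is linear in some variable with a constant coefficient, and so is irreducible.

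*Eliminating $u$.* Fix the other variables at the sample. By (2) and (3), only $u-\alpha$ and $q-u$ have a root in $[\alpha,q]$, so they are the sample polynomials. The resultants are $q-\alpha$, harmless polynomials in $s$ or in $q$, and
$$\psi(\alpha)+\sigma M\alpha-p,\qquad \psi(q)+\sigma Mq-p\qquad(p=p_{\varphi,\sigma},\ \psi\in\Psi_\varphi),$$
$$\psi(\alpha)-q,\qquad \psi(q)+(M-1)q-M\alpha\qquad(\psi\in\Psi_\chi).$$
The discriminants have the form $\Gamma(p)$ or $\Gamma(q+M\alpha)$. Here and below, $\Gamma$ stands for a univariate polynomial that, by (C3), has no root of modulus at most $2K$.

*Eliminating $q$.* For all $s\in I_{k+1}$ and $q\in[\alpha,\beta]$ we have:

- $\psi(\alpha)-q>0$ for $\psi\in\Psi_\chi\setminus\{\chi\}$;
- $\psi(q)+(M-1)q-M\alpha\ge\beta-\alpha>0$ for $\psi\in\Psi_\chi$, by (3);
- $\Gamma(q+M\alpha)\ne0$, because $|q+M\alpha|<2K$ by (C2);
- $\psi(q)+\sigma Mq-p>0$ at $p=-K$, by (2).

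So the sample polynomials are $q-\alpha$ and $\beta-q$. The resultants that contain no $p$ are harmless polynomials in $s$. The others are
$$\psi(v)+\sigma Mv-p,\qquad v\in\{\alpha,\beta\}.\tag{4}$$
The irreducible factors of $\Gamma(q+M\alpha)$ are polynomials in $q+M\alpha$, and have constant discriminants. The nonconstant discriminants therefore have the form $\Gamma(p)$ or $\Gamma(M\alpha)$. Both kinds are harmless.

*Eliminating each $p=p_{\varphi,\sigma}$.* For $s\in I_{k+1}$, the roots of the polynomials (4) lie in $(-K,K)$. Among them $h_p$ is strictly the smallest, by (C1) and because $\psi>\varphi$ for $\psi\ne\varphi$.

Apart from $p+2K$ and harmless polynomials, the remaining polynomials containing $p$ are partly substituted members of $G$ with a head $\hat\theta$ of round $k+1$. For $p\in[-2K,h_p]$, with the other variables at the sample, each is at least the corresponding target, and so is positive.

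Thus the sample polynomials are $p+2K$ and $h_p-p$. Both bounds are substituted into the heads $\hat\theta$, and all other resultants are harmless polynomials in $s$. Once every $p$ is eliminated, the claim holds for $k+1$.

Each sample polynomial above is linear in its variable and was obtained from a member of $G$ by substituting bounds. No other polynomial had a root in the closed interval. This proves part 2. The polynomial $H$ comes from $\hat H$ by substituting ceilings, and the claim for $k=m$ gives the rest of part 3. ∎

**Remark 1.** Suppose that all members of all $\Phi_k$ have degree at most one and that $F=G$. Then all discriminants are constant and we may omit the polynomials $p+2K$. The same proof applies with $\Psi_\theta=\{\theta\}$, and each $p$ has only its ceiling. Condition (C3) is not needed. Condition (C2) is used only on $[\alpha_k(u_{k+1}^*),\beta_k(u_{k+1}^*)]$.

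**Example 1.** Let $m\ge2$ and $\delta_k=2^{-2^k}$. Take $I_k=(-\infty,0)$ for all $k$. For $k<m$ take $c_k=0$ and $\Phi_k=\{\delta_ku\}$, and let $H=1+\delta_mt$. This is a schedule, since $\chi_k\circ\beta_k=\delta_{k+1}s$. Remark 1 applies with
$$M_k=2,\qquad K_k=3(k+5),\qquad u_k^*=-k-4,\qquad q_k^*=-k-3.$$
After doubling the targets of round $0$, we have $O(m)$ linear integer polynomials of norm $O(1)$. The set $F_1$ contains $H$ and $\beta_{m-1}-\alpha_{m-1}$, which is a multiple of $t$. So the interval at level $1$ is $(-2^{2^m},0)$.

**Definition 3.** A *composition circuit* is a sequence $f_0,\dots,f_N\in\mathbb Q[t]$ with $N\ge1$. Each $f_{j+1}$ is either a given linear combination of $1,t,f_0,\dots,f_j$, or a composition $f_i\circ f_{i'}$ with $i,i'\le j$. The output is $H=f_N$. In an *integer circuit*, $f_0=t^2$ and the coefficients are integers written in binary.

An integer circuit can form $2fg=(f+g)^2-f^2-g^2$ from $f$ and $g$.

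A circuit with $H(0)>0$ gives a schedule of length $2N$. Put $d_N=1/3$, and choose integers $d_{N-1},\dots,d_0$ with
$$d_j\ \ge\ 3d_{j+1}+2+\max\{|f_i(s)|:\ i\le j,\ |s|\le3d_{j+1}\}.\tag{5}$$
Fix $j<N$ and write $d=d_j$. Let $g$ be the inner polynomial if $f_{j+1}$ is a composition, and let $g=f_0$ otherwise. Rounds $2j$ and $2j+1$ both have $c=d$, and are defined as follows.

| round | interval | $\chi$ | other members of $\Phi$, for $i\le j$ | $\beta$ |
|---|---|---|---|---|
| $2j$ | $[-3d,3d]$ | $u+2d$ | $f_i(u)$ | $s+d$ |
| $2j+1$ | $[-2d,2d]$ | $g(u+d)+d$ | $f_i(u-d),\ f_i(u+d)$ | $g(s)+d$ |

Finally put $I_{2N}=[-1,1]$.

Condition (S1) is clear in even rounds. In odd rounds, (5) gives $\alpha\in[-2d,-2]$ and $\beta\in[2,2d]$. Condition (S2) holds because the even round supplies $f_i(s\pm d)$, and the odd round supplies
$$f_i(\alpha+d)=f_i(s),\qquad f_i(\beta-d)=f_i(g(s)).$$
Let $a$ be the sample with all $u_k^*=0$ and $q_k^*=1$. Let $b$ equal $a$, except that $b_1=1$.

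**Corollary 1.** *Suppose Theorem 1 applies to this schedule, or Remark 1 applies with (C2) valid on all of each $I_k$. Then $b\in C(F,a)$ if and only if $H>0$ on $[0,1]$.*

*Proof.* Only the bounds of the last round depend on $x_1$. At $x_1=1$ we have $\alpha\le-2$, $\beta\ge2$ and $h_p>-K$. So $b$ satisfies the conditions at all levels $i\ge2$. By part 3 of Theorem 1, the interval around $0$ at level $1$ contains $1$ exactly when $H$ has no zero in $[0,1]$. ∎

## 4 Linear Polynomials

**Theorem 2.** *For linear $F$, the set $C(F,a)$ does not depend on tie-breaking. The problem $\mathrm{Cell}_1$ lies in $\mathrm P^{\mathrm{PosSLP}}$, and PosSLP reduces to it by a polynomial-time many-one reduction.*

*Proof.* Let $Z_i\subseteq\mathbb R^i$ be the set where all members of $F_i$ have the same signs as at the sample. It is a relatively open polyhedron.

The set $F_{i-1}$ arises by substituting each selected root function into the members of $F_i$. Consider the fibre of $Z_i$ through the sample, and the relatively open faces of $\overline{Z_i}$ that contain its finite endpoints. Then $Z_{i-1}$ is the intersection of the projections of these faces. If the fibre is a point or a whole line, $Z_{i-1}$ is the projection of $Z_i$. Also,
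$$C(F,a)=\{x:(x_1,\dots,x_i)\in Z_i\text{ for all }i\}.$$
So the cell depends only on $Z_n$ and $a$.

Suppose $Z_i$ is described by at most $r$ equations and strict inequalities. If an equation contains $x_i$, solve it and substitute to obtain $Z_{i-1}$. Otherwise choose a lower bound $g^-$ on $x_i$ that is greatest at the sample, and an upper bound $g^+$ that is least, where they exist. Then $Z_{i-1}$ is described by:

- the conditions free of $x_i$, and $g^-<g^+$;
- the relation, strict or equal, that each other lower bound has to $g^-$ at the sample;
- the corresponding relation of each other upper bound to $g^+$.

These are again at most $r$ conditions. Thus $O(|F|n^2)$ arithmetic operations and comparisons decide membership, which gives the upper bound.

For the reduction, let a straight-line program compute $z_0=1,z_1,\dots,z_l$. Put $\eta_0=1$ and $\eta_{j+1}=\eta_j^2/2$. At step $j$ we keep the numbers $\eta_jz_i$ for $i\le j$, which include $\eta_j$. They are updated by
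$$\eta_{j+1}z_i=\tfrac12\,\eta_j(\eta_jz_i),\qquad \eta_{j+1}z_iz_{i'}=\tfrac12(\eta_jz_i)(\eta_jz_{i'}),$$
and by adding or subtracting two numbers of the first kind. All these numbers lie in $[-1,1]$.

Represent a number $\gamma$ by the polynomial $\gamma t$, so that multiplication becomes composition. Starting from $f_0=t$, we obtain a circuit of polynomial length with output
$$H=1-t+\eta_lz_l\,t.$$
This is positive on $[0,1]$ exactly when $z_l>0$.

All earlier gates have the form $\gamma t$ with $|\gamma|\le1$. Hence (5), (C1) and (C2) hold with $d_j=4\cdot7^{N-1-j}$, $M_k=3$ and $K_k=15d_0$. These numbers have polynomially many bits. Remark 1 and Corollary 1 finish the proof. ∎

Without sections and ties, the recursion in this proof is the one that defines the prism containing $a$ in a vertical decomposition [9]. So it is also PosSLP-hard to decide whether two points lie in the same prism, for hyperplanes in variable dimension.

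## 5 Quadratic Polynomials

For nonlinear circuits, conditions (C1)–(C3) hold once $M$ is large.

**Lemma 1.** *Let $\psi\in\mathbb Z[u]$ have degree at most $D$ and $\|\psi\|\le h$, where $D\ge2$ and $h\ge1$. Let $R\ge1$, $M\ge(64hR)^{D+1}$ and $K=2MR$. Then $\psi$ satisfies (C1)–(C3) on $[-R,R]$.*

*Proof.* On $[-R,R]$ we have $|\psi|\le hR^D$ and $|\psi'|\le DhR^D$. This gives (C1) and (C2).

For (C3) we may assume $d=\deg\psi\ge2$, since otherwise there is no critical point. A critical point $z$ of $\psi(u)+\mu u$ satisfies
$$M/2\le|\mu|=|\psi'(z)|\le dh\max(1,|z|)^{d-1},$$
so $|z|>32hR$. The critical value is $\psi(z)-z\psi'(z)$. The leading coefficient of $\psi$ is a nonzero integer, so this value has modulus at least
$$(d-1)\bigl(|z|^d-h|z|^{d-1}\bigr)\ \ge\ \frac{d|z|^d}{4}\ \ge\ \frac{|\mu||z|}{4h}\ >\ 4MR.\qquad∎$$

Such an $M$ may have doubly exponentially many digits, so it cannot be written in the input. We let the projection compute its reciprocal.

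**Definition 4.** A *gadget* for a rational $\gamma\in(-1,1)$ is a set of integer polynomials of degree at most two in fresh variables, with a rational sample at which they are all positive. Its last variable $e$ has sample value $1$. The levels of all other variables are regular, and eliminating them leaves exactly $e-\gamma$.

**Lemma 2.** *For $m\ge2$, a gadget for $\varepsilon_m=2^{-2^{2^m}}$ can be built in time polynomial in $m$.*

*Proof.* Start from Example 1 and replace each variable $p$ by its negative. Now every level has a floor. We write the variables of this linear system in capitals.

*Shortening.* Write each polynomial as a constant plus terms $\pm X$, with repetitions. Suppose it is $T+B$, where $T=-X$ or $T=X+Y$. Replace it by $W-T$ and $W+B$, where the new variable $W$ is eliminated before all existing ones and has sample value $T(a)+1$. Since $T+B>0$ at the sample, $W$ has floor $T$ and no ceiling. Eliminating $W$ restores $T+B$.

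First remove the negative terms of each original polynomial in this way, then merge its positive terms. All polynomials now have one of the forms $X+c$, $W+X$ and $W-X-Y$, with $c\in\{0,1\}$.

*Exponentiating.* Replace them by $2^cx-1$, $wx-1$ and $w-xy$, and replace each sample value $a_i$ by $2^{a_i}$. The $a_i$ are integers of absolute value $O(m)$. We show that the bounds of the new system are the images of the linear bounds under $x=2^X$.

Let $v$ be a primitive integer vector and $\rho>0$. Say that an irreducible polynomial *lies over* the hyperplane $\langle v,X\rangle=\log_2\rho$ if, up to a monomial factor, it is $P(x^v)$, where all roots of the univariate polynomial $P$ have modulus $\rho$. We claim that at each level:

- every projection factor is a variable or lies over a hyperplane of the linear projection set;
- over each such hyperplane lies a factor with $P(\rho)=0$.

The factor with $P(\rho)=0$ is unique, as $P$ is then the minimal polynomial of $\rho$. Given the claim at level $i$, the positive zeros of the factors are exactly the images of the hyperplanes. Since there is a floor, nonpositive roots are never selected. So the bounds correspond and the level is regular.

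It remains to pass to the next level. The nonzero coefficients and the discriminants with respect to $x_i$ have no zero in the complex torus, so they are monomials. So is a resultant with $x_i$ itself. Now take distinct factors $P(x^v)$ and $Q(x^w)$ with $v_i,w_i\ne0$. In the torus, their resultant vanishes exactly on the projection of their common zeros.

If $v=\pm w$, there are no common zeros, and the linear resultant is constant. Otherwise each common zero satisfies
$$x^{\,w_iv-v_iw}=\zeta^{w_i}\xi^{-v_i}\qquad\text{for some }\zeta,\xi\text{ with }P(\zeta)=Q(\xi)=0.$$
These equations define a finite union of irreducible hypersurfaces $x^{v'}=\zeta'$, with one primitive $v'$ and one value of $|\zeta'|$. So each factor of the resultant is a variable or lies over the hyperplane of the linear resultant. If $P$ and $Q$ have positive roots, the resultant vanishes on the image of that hyperplane. This proves the claim.

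*Output.* By Example 1, the last variable $x$ has sample polynomials $x-\varepsilon_m$ and $x-1$. Add $x+y$ and $y+e$, where $y$ and then $e$ are eliminated after $x$ and have sample value $1$. Eliminating $x$ leaves $y+\varepsilon_m$, $y+1$ and $y+e$. Then $y$ has floor $-\varepsilon_m$ and no ceiling. Eliminating $y$ leaves $e-\varepsilon_m$. ∎

**Lemma 3.** *Suppose the next variable $e$ has sample value $1$ and the current set contains $e-\gamma$ with $\gamma<1$. Suppose every other member containing $e$ has the form $Ae+B$, with $A,B$ free of $e$, $A(a)>0$ and $(A\gamma+B)(a)>0$. Then $e$ has floor $\gamma$ and no ceiling. Its elimination replaces each $Ae+B$ by the factors of $A$ and of $A\gamma+B$.*

*Proof.* At the sample, each root $-B/A$ is smaller than $\gamma$. The leading coefficient is $A$ and the resultant is $\pm(A\gamma+B)$. Splitting off a common factor of $A$ and $B$ beforehand gives the same irreducible factors. ∎

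Take gadgets for $\gamma_1$ and $\gamma_2$ with last variables $e_1$ and $e_2$. By Lemma 3, adding $e_1+e$ to the first gives a gadget for $-\gamma_1$. If $\gamma_1,\gamma_2>0$, adding $e_1e_2+e$ to their union gives a gadget for $-\gamma_1\gamma_2$. Indeed, eliminating $e_1$ produces $e_2$ and $\gamma_1e_2+e$, and Lemma 3 applies again. So every nonempty product of numbers $\varepsilon_m$, with either sign, has a gadget of size polynomial in the indices and the number of factors.

**Theorem 3.** *From an integer circuit with output $H$, where $H(0)>0$, one can compute in polynomial time a set $F$ of integer polynomials of degree at most two and rational points $a,b$, with $a_1=0$ and $b_1=1$, such that:*

1. *All members of $F$ are positive at $a$, and all levels $i\ge2$ are regular.*
2. *A positive multiple of $H$ is a corner function. The set $F_1$ consists of the irreducible factors of $H$ and of polynomials with no zero in $\{t\in[-1,1]:H(t)\ge0\}$.*
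3. *$b\in C(F,a)$ if and only if $H>0$ on $[0,1]$.*

*Proof.* Let $L$ be the bit size of the circuit. Every $f_i$ has degree at most $D=2^{2^L}$. From $\|f\circ g\|\le\|f\|\max(1,\|g\|)^D$ we get $\|f_i\|\le2^{2^{2^{O(L)}}}$.

*Parameters.* Put $\omega_j=1/\varepsilon_{\nu+j}$, where $\nu$ is a sufficiently large constant multiple of $L$. Then $\omega_0$ exceeds $2^L$ and all $\|f_i\|$, and
$$\omega_{j+1}\ge\omega_j^{\Delta},\qquad \Delta=2^{2^\nu}.$$
The exponent $\Delta$ can be made larger than any fixed multiple of $D^2$. In the schedule of the circuit, take
$$(d_{N-1},\dots,d_0,M_0,\dots,M_{2N-1})=(\omega_1,\dots,\omega_{3N}),\qquad K_k=6d_0M_k.$$

If $d_j=\omega_l$, the right side of (5) is at most $\omega_{l-1}^{O(D)}$. So (5) holds.

Now let $M_k=\omega_l$. By (1) and the table in Section 3, each $\psi$ of round $k$ is an integer linear combination of $1$, $u$, and polynomials $f_i(u)$ and $f_i(u\pm d_j)$. Its coefficients have absolute value at most $\omega_{l-1}^{O(1)}$. So $\deg\psi\le D$ and $\|\psi\|\le\omega_{l-1}^{O(D)}$. Lemma 1 with $R=3d_0$ requires only $M_k\ge\omega_{l-1}^{O(D^2)}$. Hence (C1)–(C3) hold.

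*Rescaling.* Keep the $\omega_j$ as symbols. After the sample is translated to the origin, every coefficient of $G$ is an integer polynomial of total degree at most three in $\omega_1,\dots,\omega_{3N}$. These polynomials are computable in polynomial time.

Put $\Omega=(\omega_1\cdots\omega_{3N})^3$. In the original $G$, substitute $a_i+\Omega x_i$ for $x_i$ when $i\ge2$, and divide each polynomial by $\Omega^2$. The only quadratic terms of $G$ are $\pm u_0^2$. Writing $x_i=(x_i+2)-2$ in the linear terms, we bring each polynomial into the form
$$g_0+\sum_j\kappa_j\gamma_jA_j.\tag{6}$$
Here $g_0\in\{0,\pm u_0^2\}$, each $\kappa_j$ is a positive integer, and each $A_j$ is $1$ or some $x_i+2$. Up to sign, each $\gamma_j$ is a nonempty product of at most $18N$ numbers $1/\omega_l$. The polynomial (6) is positive at the origin.

*Supplying the constants.* Replace each occurrence of a $\gamma_j$ by the last variable $e_j$ of its own gadget. Let $F$ consist of the resulting polynomials and all the gadgets. It has degree at most two and polynomial size. Eliminate the inner gadget variables first, then the $e_j$, then the variables of $G$. The point $a$ consists of the gadget samples and the origin. The point $b$ differs from $a$ only in $b_1=1$.

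Lemma 3 applies to each $e_j$ in turn. Indeed $\kappa_jA_j$ is positive at the origin, and any $e_{j'}$ still present has sample value $1>\gamma_{j'}$, which only increases (6). What remains is the rescaled $G$ and some polynomials $x_i+2$.

In the original coordinates, $x_i+2$ vanishes at $a_i-2\Omega$ for $i\ge2$, and at $-2$ for $i=1$. So it is harmless. Translating and scaling single variables preserves leading coefficients, discriminants and resultants up to constant factors. Theorem 1 and Corollary 1 now give all three statements. ∎

## 6 Lower Bounds

The operator keeps more polynomials than sign-invariance requires, and [12,13] study ways to keep fewer. We allow any omission that is correct on the given input.

**Definition 5.** Run the recursion of Definition 1, but at each level ignore any chosen polynomials and any chosen roots. The result is a *pruned cell* if it is a cylindrical cell on which $F$ is sign-invariant. Cylindrical means that the selected root functions at each level are continuous on the cell below, with the floor under the ceiling.

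**Lemma 4.** *For the instances of Theorem 3, every pruned cell $C'$ has the same bounds as $C(F,a)$ at all levels $i\ge2$. Its interval at level $1$ contains that of $C(F,a)$, and $H\ge0$ on this interval.*

*Proof.* Suppose the selected roots and sample polynomials agree above level $i$. Then the polynomials available at level $i$ form a subset of $F_i$. So the interval over $(a_1,\dots,a_{i-1})$ can only grow.

Let $y$ be a point of this interval, taken positive if $x_i$ is an exponentiated variable of Lemma 2. Each higher bound is a simple root. It is given by a polynomial, or by a positive multiple of a monomial with rational exponents in the exponentiated variables. By continuity and induction on the level, these formulas describe $C'$ over the segment from $a_i$ to $y$, and the exponentiated variables stay positive there.

Substituting bounds successively over $(a_1,\dots,a_{i-1},y)$ therefore gives a point of $\overline{C'}$. All members of $F$ are positive on $C'$. So every corner function at level $i$ is nonnegative at $(a_1,\dots,a_{i-1},y)$.

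For $i\ge2$, regularity now shows that the interval cannot extend past a bound, and that the sample polynomials agree. For $i=1$ we get $H(y)\ge0$. ∎

**Lemma 5.** *Let $\mathcal L\in\mathrm{NEXP}$. From a string one can compute in polynomial time an integer circuit with $H(0)>0$ such that $H$ takes a negative value in $(0,1)$ if the string is in $\mathcal L$, and $H\ge1$ on $\mathbb R$ otherwise.*

*Proof.* Take a one-tape nondeterministic machine for $\mathcal L$ whose runs all halt in exponential time, with halting configurations repeated thereafter. Write its Cook–Levin tableau [17] row after row as a word $w_0w_1\cdots$ over a fixed alphabet $\{1,\dots,k\}$. Each row has a marker at both ends. Acceptance is equivalent to the existence of an infinite word satisfying polynomially many conditions
$$(w_{j+o_1},\dots,w_{j+o_6})\in\Lambda\qquad\text{for all }0\le j<\ell,\tag{7}$$
with $\ell$ and the offsets $o_i\ge0$ in binary. Some conditions prescribe the first row. One forbids the rejecting state. One tests all $2\times3$ windows, and accepts those that straddle two rows, which are recognised by adjacent markers in their upper half.

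We code words by orbits. Let $\eta\le1/4$ be a power of $1/2$ and put
$$T(z)=\frac{4^k}{\eta}\prod_{\tau=1}^k(z-\tau).$$
For each letter $\tau$, the values $T(\tau\pm\eta)$ have opposite signs and modulus at least $k+1$. So the image of $[\tau-\eta,\tau+\eta]$ contains $[0,k+1]$. By compactness, every infinite word has a point $z$ with $|T^j(z)-w_j|\le\eta$ for all $j$, where $T^j$ is the $j$th iterate.

For each condition (7) define
$$V(z)=\prod_{\lambda\in\Lambda}\Bigl(16\sum_{i=1}^6\bigl(T^{o_i}(z)-\lambda_i\bigr)^2\Bigr),\qquad S_\ell=\sum_{j<\ell}V\circ T^j.$$
Let $S$ be the sum of these polynomials $S_\ell$ over all conditions.

Suppose $S(z)<1$ for a real $z$. Then every summand $V(T^j(z))$ has a factor below $1$. So rounding each $T^j(z)$ to the nearest letter gives a word that satisfies all conditions. Also $S(0)\ge1$, since some condition involves $w_0$ and $0$ has distance at least $1$ from every letter.

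Conversely, suppose a word satisfies all conditions. At its point $z\in(0,k+1)$, each summand is $O(\eta^2)$, with a constant depending only on $k$. There are exponentially many summands. So $S(z)<1/2$ for a suitable $\eta$ with polynomially many bits.

Hence $H(t)=2S((k+1)t)-1$ has the stated properties. It has an integer circuit of polynomial size. The constants $4^k$ and $16$ absorb the factors $2$ that come with multiplication. Iterates of $T$ are obtained by repeated composition. Finally,
$$S_{2\ell}=S_\ell+S_\ell\circ T^\ell,\qquad S_{\ell+1}=V+S_\ell\circ T.\qquad∎$$

**Theorem 4.** *The problem $\mathrm{Cell}_2$ is coNEXP-hard under polynomial-time many-one reductions. This holds on instances where $C(F,a)$ is open and where $b$ lies either in all pruned cells or in none.*

*Proof.* Apply Theorem 3 to the circuit of Lemma 5. If the string is not in $\mathcal L$, then $b\in C(F,a)$, and by Lemma 4 the point $b$ lies in every pruned cell. If the string is in $\mathcal L$, then $H$ is negative somewhere between $a_1=0$ and $b_1=1$. By Theorem 3 and Lemma 4, $b$ lies neither in $C(F,a)$ nor in any pruned cell. ∎

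Unless EXP = NEXP, it follows that no singly exponential algorithm outputs the sample cell, or any pruned cell, in a format that permits membership tests in time polynomial in the output and the query. The next bounds need no hypothesis.

**Theorem 5.** *For each $m\ge1$ and each of the following properties, there is an input $(F,a)$ of degree at most two and bit size $m^{O(1)}$ that has it.*

1. *The set $F_1$ has at least $2^{2^m-1}$ members.*
2. *In $C(F,a)$ and in every pruned cell, the right endpoint of the interval at level $1$ has degree $2^{2^m}$ over $\mathbb Q$.*

*Proof.* For part 1, put $g_j=(2t)^j/2$. Then $g_1=t$, $2g_ig_j=g_{i+j}$ and $g_i\circ g_j=g_{ij}$. Let $E$ be the product of the first $m$ odd primes, and let $J=2^E-1$. The identities
$$2^{2l}-1=(2^l-1)\bigl((2^l-1)+2\bigr),\qquad 2^{l+1}-1=2(2^l-1)+1$$
give an integer circuit of size $m^{O(1)}$ for $H=1-(2t)^J$.

By Zsigmondy's theorem [18], for each $l>1$ other than $6$ there is a prime modulo which $2$ has order $l$. Applied to the divisors of $E$, this gives $2^m-1$ distinct prime factors of $J$. So $J$ has at least $2^{2^m-1}$ divisors, and each gives a cyclotomic factor of $H$ in the variable $2t$. By Theorem 3, these factors all belong to $F_1$.

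For part 2, let $H$ be the $2^m$th iterate of $t^2-2$, obtained by $m$ compositions. It has degree $D=2^{2^m}$, and satisfies $H(0)=2$ and $H\equiv t^D\pmod2$. So it is irreducible by Eisenstein's criterion. Since $H(2\cos\vartheta)=2\cos D\vartheta$, its least positive root is $2\sin(\pi/(2D))<1$, and $H$ changes sign there. By Theorem 3 and Lemma 4, this root is the endpoint. ∎

Part 1 contradicts the bound $O((r^2+rn)(n+2)^{n-1})$, with $r=|F|$, stated after Definition 3 of [11]. The count behind that bound does not allow for factorisation.

**Remark 2.** These cells do occur as conflict explanations. Let $F=\{f_1,\dots,f_r\}$ come from Theorem 3, and let $y$ be a new, unassigned variable. Put $l_1=y-1$, $l_r=r-1-y$, and $l_j=(y-j+1)(y-j)$ for $1<j<r$. At the sample $a$, the literals $f_jl_j>0$ have no common solution in $y$, while every proper subset has one. So they form a minimal conflicting core of degree at most four. The McCallum projection of their factors gives $\mathtt{factor}(F)$, so the explanation of [11] uses exactly $C(F,a)$.

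## 7 Conclusions

Keeping only the nearest roots at each level does not make one cell cheap in the worst case, because two bounds suffice to compose polynomials. Membership in the sample cell is equivalent to PosSLP for linear input. It is coNEXP-hard for quadratic input, however the projection is pruned.

Our bounds concern a prescribed variable order and sample. They do not cover constructions that shrink the cell by adding polynomials or other resultants, as in [16] and some heuristics of [12]. We have also not determined the exact complexity of $\mathrm{Cell}_2$.

## References

1. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM J. Comput. **38**(5), 1987–2006 (2009)
2. Brown, C.W.: Constructing a single open cell in a cylindrical algebraic decomposition. In: ISSAC 2013
3. Brown, C.W., Davenport, J.H.: The complexity of quantifier elimination and cylindrical algebraic decomposition. In: ISSAC 2007
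4. Brown, C.W., Košta, M.: Constructing a single cell in cylindrical algebraic decomposition. J. Symb. Comput. **70** (2015)
5. Canny, J.: Some algebraic and geometric computations in PSPACE. In: STOC 1988
6. Chazelle, B., Edelsbrunner, H., Guibas, L.J., Sharir, M.: A singly exponential stratification scheme for real semi-algebraic varieties and its applications. Theor. Comput. Sci. **84** (1991)
7. Collins, G.E.: Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In: LNCS 33, pp. 134–183 (1975)
8. Davenport, J.H., Heintz, J.: Real quantifier elimination is doubly exponential. J. Symb. Comput. **5** (1988)
9. Ezra, E., Har-Peled, S., Kaplan, H., Sharir, M.: Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913 (2017)
10. Jovanović, D., de Moura, L.: Solving non-linear arithmetic. In: IJCAR 2012, pp. 339–354
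11. Li, H., Xia, B.: Solving satisfiability of polynomial formulas by sample-cell projection. arXiv:2003.00409 (2020)
12. Nalbach, J., Ábrahám, E., Specht, P., Brown, C.W., Davenport, J.H., England, M.: Levelwise construction of a single cylindrical algebraic cell. J. Symb. Comput. **123** (2024)
13. Nalbach, J., Michel, L., Ábrahám, E., Brown, C.W., Davenport, J.H., England, M., Mathonet, P., Zénaïdi, N.: Projective delineability for single cell construction. arXiv:2508.00512 (2025)
14. Perrucci, D., Sabia, J.: Real roots of univariate polynomials and straight line programs. J. Discrete Algorithms **5** (2007)
15. Plaisted, D.A.: New NP-hard and NP-complete polynomial and integer divisibility problems. Theor. Comput. Sci. **31** (1984)
16. Promies, V., Nalbach, J., Ábrahám, E., Wagner, P.: More is less: Adding polynomials for faster explanations in NLSAT. arXiv:2512.14269 (2025)
17. Sipser, M.: Introduction to the Theory of Computation, 3rd edn. Cengage (2013)
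18. Zsigmondy, K.: Zur Theorie der Potenzreste. Monatsh. Math. Phys. **3** (1892)
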